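# Safest-First Exploration of Markov Decision Processes with Linear and Almost Linear Travel

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for safe exploration usually count measurements, but a robot also pays for every move. The regions it can certify with safety margin $\epsilon$ are nested, and it does not know which of them it can afford to cover. We ask for one safe walk that covers each of these regions after a number of steps proportional to its size. Always moving to the safest unvisited state can take quadratic time. For reversible Markov decision processes whose transition graph is a tree, we give a randomized algorithm with linear expected travel for all margins at once. For arbitrary reversible transition graphs, we lose only a factor polynomial in $\log\log(1/\eta)$, where $\eta$ is the measurement resolution. The result for trees settles the randomized travel complexity of the explorable heap selection problem of Karp, Saks and Wigderson (1986) when memory is unrestricted. The $n$-th smallest key can be found in $O(n)$ expected steps, where the best previous bound was $O(n\log^3 n)$.

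## 1 Introduction

A rover on unknown terrain can rarely visit everything that is safe. It should first cover the region that it can reach with a wide safety margin, and then the regions that require narrower ones. If the margin is fixed in advance, depth-first search covers a region of $n$ states in $2n$ steps. However, the right margin depends on the unknown terrain, and a depth-first search with too small a margin may spend the whole mission far from the safest region. The opposite strategy is to always take the safest transition to an unvisited state. On a path whose margins decrease alternately to the left and to the right of the start, this takes $\Theta(n^2)$ steps.

In this paper, we show that this conflict almost disappears if the agent may deviate from the exact order. It can complete every region nearly as early as a depth-first search that was told the corresponding margin.

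**Related Work.** Turchetta, Berkenkamp and Krause [1] extended safe Bayesian optimization [2] to deterministic Markov decision processes (MDPs) and defined the safely reachable regions that we study. Their algorithm, SafeMDP, works with one fixed accuracy. They bound its number of measurements and note that the paths between measurements can be long. Later work directs exploration towards a goal [3] and treats nonlinear dynamics [4]. The time bound in [4] charges a full excursion to each measurement. For exploring one fixed weighted graph, a constant competitive ratio was recently obtained in [5], answering a question from [6].

Nested regions appear in the search literature. Karp, Saks and Wigderson [7] asked how far one must walk in a binary heap to find its $n$-th smallest key, and gave algorithms with travel $n\exp(O(\sqrt{\log n}))$. Borst, Dadush, Huiberts and Kashaev [8] obtained $O(n\log^3 n)$ in expectation with logarithmic space. They also proved a lower bound of $\Omega(n\log n/\log\log n)$ for that amount of space. To our knowledge, no better upper bound was known with unrestricted memory. Frederickson's linear-time algorithm [9] jumps between nodes for free.

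In treasure hunt, the goal is to find a target at unknown distance $D$ at a cost close to the number $e(D)$ of edges within that distance [10]. Deterministic algorithms achieve $O(e((1+\alpha)D))$ for fixed $\alpha>0$ [11] and $O(e(D)\log D)$ [12].

We use several ideas from earlier work. Testing a threshold by a truncated depth-first search appears in [7, 8]. Obtaining thresholds from a recursive call on a random subtree is the approach of [8]. Filtering subproblems against a randomly chosen one follows Chan [13], and splitting a key range at its square root follows van Emde Boas [14].

**Contribution.** We introduce SafestFirst, an algorithm that is safe with high probability and has a travel guarantee for all margins simultaneously. On trees, its expected travel is linear, which is optimal. This yields optimal randomized algorithms for explorable heap selection and for treasure hunt in trees. The main new ingredient is an amortization in which every recursive call is repaid by states found with plain depth-first search, so that no cost accumulates over the levels of the recursion.

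On general graphs with $K$ margin levels, binary search over the levels loses a factor $\log K$. We reduce this to $(\log\log K)^{O(1)}$. We do not obtain a constant factor in that case.

## 2 Problem Statement

We consider a finite MDP with states $\mathcal S$ and known deterministic transitions, each of which takes one step. A state $s$ is safe if $r(s)\ge h$, where the function $r$ is unknown. At its current state, the agent may measure $r$ with i.i.d., zero-mean, $\sigma$-sub-Gaussian noise. It starts at a state $s_0$ in a known safe seed set $S_0$, which is connected by transitions within $S_0$.

**Assumptions.** The MDP is *reversible*: if an action leads from $s$ to $s'$, then some action leads back. The transitions therefore form an undirected graph, in which we ignore loops. The function $r$ is $L$-Lipschitz with respect to a known metric $d$, which is the shortest-path metric of this graph for some positive edge lengths. A grid with the $\ell_1$ metric is an example.

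Reversibility and the form of $d$ are restrictions compared with [1]. Without reversibility, linear travel is impossible. If a directed path of $n$ states ends in $n$ alternative states that all lead back to its start, then visiting them takes $\Omega(n^2)$ steps.

**Goal.** Following [1], let $R_\epsilon(S)$ consist of $S$ and all states $s$ such that

1. $r(s')-\epsilon-Ld(s,s')\ge h$ for some $s'\in S$,
2. $s$ is one step away from $S$, and
3. $s$ can return to $S$ through states that satisfy the first condition.

Iterating this operator from $S_0$ gives the safely reachable region $\overline R_\epsilon(S_0)$. Let $T_\epsilon$ be the number of steps after which the agent has visited all of this region. Every walk has $T_\epsilon\ge|\overline R_\epsilon(S_0)|-1$. We want a safe algorithm that approaches this bound for every $\epsilon$, without receiving $\epsilon$ as an input.

**Keyed graphs.** The core of the problem can be stated without safety or noise. A *keyed graph* is a directed graph with finite out-degrees, a start vertex $s_0$, and a key on each arc. At a vertex, the agent sees the outgoing arcs with their heads and keys. One step follows an outgoing arc, or goes backwards along an arc that was walked before. We write $V_\theta$ for the set of vertices reachable from $s_0$ by arcs of key at most $\theta$. The task is to visit each finite $V_\theta$ within about $|V_\theta|$ steps.

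The graph and its keys are fixed independently of the agent's random choices. We call a set of visited vertices *connected* if it is spanned by a tree of arcs that have been walked.

## 3 SafestFirst Algorithm

The algorithm converts measurements into keys, with small keys for safe transitions. It then explores the keyed graph with budgets $b=1,2,4,\dots$, using a subroutine Select on trees and a subroutine Search otherwise.

> **Algorithm 1 (SafestFirst).** For $b=1,2,4,\dots$:
>
> 1. On a tree, run Select$(\{s_0\},\text{children of }s_0,b)$. Stop if it returns $\infty$.
> 2. Otherwise, run Search$(\{s_0\},\{s_0\},b,\{1,\dots,K\},\ell)$. For the largest threshold $\theta$ that it labels small, if any, visit $V_\theta$ by depth-first search. Stop if $\theta=K$.
> 3. Walk back to $s_0$.

**Keys.** Fix a resolution $\eta\in(0,1]$ and a failure probability $\delta\in(0,1)$. On its first visit to a state $s$, the agent averages
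$$M=\max\{1,\lceil 32\sigma^2\eta^{-2}\ln(2|\mathcal S|/\delta)\rceil\}$$
measurements into an estimate $\hat r(s)$. The true and estimated margins of a transition are
$$m(s,s')=r(s)-Ld(s,s')-h,\qquad \hat m(s,s')=\hat r(s)-\tfrac\eta4-Ld(s,s')-h .$$
Let $K=\lfloor 2/\eta\rfloor+1$. Transitions within $S_0$ are arcs of key $1$. Any other transition is an arc if and only if $\hat m(s,s')\ge0$, and its key is $\max\{1,K-\lfloor 2\hat m(s,s')/\eta\rfloor\}$.

**Sweeps and windows.** Let $X$ be connected and let $F\supseteq X$ be a set of blocked vertices. We write $N_{F,X}(\theta)$ for the vertices outside $F$ that are reachable from $X$ by a path with keys at most $\theta$ that avoids $F$ after its first vertex.

A *sweep* with threshold $\theta$ and cap $c$ walks around a spanning tree of $X$. Along the way, it explores $N_{F,X}(\theta)$ depth-first until that set is exhausted or $c$ of its vertices have been found.

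The walk around a spanning tree of $X$ is a sequence of $2|X|-1$ vertices. Cutting this sequence into consecutive blocks gives connected sets that cover $X$. We call them *windows*.

### 3.1 Trees

We root the tree at $s_0$ and keep only the arcs that point away from the root. We give each non-root vertex a new key, consisting of the largest arc key on its root path, its depth, and a fixed identifier, ordered lexicographically. These keys are distinct and increase from parent to child. Each set $V_\theta\setminus\{s_0\}$ is an initial segment in this order.

The input of Select$(X,R,b)$ is a connected set $X$, a set $R$ of children of vertices of $X$ with $R\cap X=\emptyset$, and an integer $b\ge1$. Let $\mathcal F$ be the forest consisting of $R$ and all its descendants. The call visits the $\min\{b,|\mathcal F|\}$ vertices of $\mathcal F$ with the smallest keys. It returns the $b$-th smallest key, or $\infty$ if $|\mathcal F|<b$.

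**State.** Each call keeps its own set of *marked* vertices of $\mathcal F$, initially empty. A *frontier* vertex is an unmarked vertex of $\mathcal F$ that lies in $R$ or has a marked parent. The call also maintains

- a *live set* $X$, initially the input set;
- a set $P$ of *credited* vertices, initially empty;
- a stack of triples $(C_i,\kappa_i,D_i)$ for $i=1,\dots,k$, initially empty.

The set $C_i$ is a region that needs no attention until the threshold reaches $\kappa_i$. The set $D_i$ contains vertices of key at most $\kappa_i$, which will pay for returning to it. We put $\kappa_0=\infty$.

**Absorbing.** The operation Absorb$(\theta)$ is applied when the set $U$ of all unmarked vertices of $\mathcal F$ with key at most $\theta$ has been visited. It marks $U$ and pops every triple with $\kappa_i\le\theta$. It adds $U$ and the popped sets $C_i$ to $X$, and it adds $U$ and the popped sets $D_i$ to $P$.

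If now $|P|\ge b$ or $\theta=\infty$, the call ends. It returns the $b$-th smallest marked key, or $\infty$ if fewer than $b$ vertices are marked.

**Epochs.** Select repeats Algorithm 2 until the call ends. Let $g=2^{100}$. For a live set of size $x$, define
$$u_0=\frac x2,\qquad u_i=\begin{cases}u_{i-1}/20,&1\le i\le5,\\ 5u_{i-1}/8,&6\le i\le100,\end{cases}\qquad \beta_i=\frac{u_{i-1}}{120}.\tag{1}$$

> **Algorithm 2 (one epoch of Select).** Let $x=|X|$. An Absorb operation ends the epoch.
>
> 1. If $x<17g$, let $\theta$ be the minimum of $\kappa_k$ and the keys of the frontier vertices with parent in $X$. Visit the frontier vertex of key $\theta$, if there is one, and Absorb$(\theta)$.
> 2. Let $j\ge0$ be minimal with $\sum_{i>j}|C_i|\le x$. Put $Y=X\cup C_{j+1}\cup\dots\cup C_k$.
> 3. Cut $Y$ into $g$ windows $W_w$ of size at most $\lceil4x/g\rceil$. Assign each frontier vertex with parent in $Y$ to one window containing that parent. Let $R_w$ be the set assigned to $w$, and let $\mathcal F_w$ consist of $R_w$ and its descendants.
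> 4. Call a threshold *heavy* if some $\mathcal F_w$ has at least $\lceil x/4\rceil$ keys that do not exceed it, and *light* otherwise. This is tested by sweeping every $\mathcal F_w$ with cap $\lceil x/4\rceil$. If $\kappa_j$ is light, Absorb$(\kappa_j)$.
> 5. Put $\tau=\kappa_j$ and $A=\{1,\dots,g\}$. For stages $i=100,99,\dots,1$, write $t_w$ for the $\lceil\beta_i\rceil$-th smallest key in $\mathcal F_w$, or $\infty$ if there is none, and do the following.
>    - (a) Draw $w\in A$ uniformly. Compute $\theta=t_w$ by Select$(W_w,R_w,\lceil\beta_i\rceil)$ and walk back to $W_w$.
>    - (b) If $\theta$ is light, Absorb$(\theta)$.
>    - (c) Let $B=\{w'\in A:t_{w'}<\theta\}$. If $|B|>|A|/2$, return to (a).
>    - (d) Replace $A$ by a subset of half its size that contains $B$. Replace $\tau$ by $\min\{\tau,\theta\}$.
> 6. *Push.* Now $A=\{w^*\}$. Sweep every $\mathcal F_w$ with threshold $\tau$ and cap $\lceil x/4\rceil$, and mark the set $D$ of vertices found. Replace the triples above position $j$ by the single triple $\big(Y\cup(D\setminus\mathcal F_{w^*}),\tau,D\big)$. Put $X=W_{w^*}\cup(D\cap\mathcal F_{w^*})$.

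The test in (b) also reveals $B$. For $w'\ne w$, we have $t_{w'}<\theta$ exactly when $\mathcal F_{w'}$ has at least $\lceil\beta_i\rceil$ keys up to $\theta$, and $\lceil\beta_i\rceil<\lceil x/4\rceil$. The agent ends each epoch by walking to the live set.

An epoch can make progress in two ways. If the threshold from a random window is light, it typically also yields many vertices in other windows, and these cost only a sweep. If the thresholds remain heavy, the search is confined to one window, and the live set shrinks by half.

### 3.2 General graphs

In a graph with cycles, different windows can lead to the same vertices, so their yields do not add up. We instead use the finite number of keys. Let $\ell\ge1$ be minimal with $K<2^{2^\ell}$, and put $q=\ell^2\lceil\log_2(2\ell)\rceil$.

The call Search$(F,X,b,\Theta,j)$ requires a connected set $X\subseteq F$ with $|X|\le2qb$ and a sorted list $\Theta$ of fewer than $2^{2^j}$ thresholds. It labels each $\theta\in\Theta$ as *small* if $|N_{F,X}(\theta)|<b$ and as *large* otherwise, and returns to its starting vertex. Labels are monotone, and we always propagate a new label along the list.

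**Base cases.** If $j=0$, one sweep suffices. Otherwise, if $b<q\ell$, the agent grows a set from $X$. It repeatedly takes the arc of smallest key from this set to a new vertex outside $F$, until $b$ vertices are added or no such arc remains.

**Phases.** In the remaining case, put $z=2^{2^{j-1}}$ and $\beta=\lceil b/q\rceil$. A first phase labels every $z$-th element of $\Theta$. A second phase labels the remaining gap. Each phase concerns fewer than $z$ thresholds.

> **Algorithm 3 (one phase of Search).** Use a sweep to find $Z=N_{F,X}(\theta)$ for the largest threshold already labelled small. Put $Z=\emptyset$ if there is none. Cut $X\cup Z$ into at most $4q+2$ windows of size at most $b$, and declare them active. While the list $\Theta'$ of unlabelled thresholds of this phase is nonempty and some window is active, perform a *round*:
>
> 1. Draw an active window $W$ uniformly and run Search$(F\cup Z,W,\beta,\Theta',j-1)$. Let $\alpha$ be the last threshold that this call labels small, and $\alpha'$ the first that it labels large. One of them may not exist.
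> 2. Label $\alpha$ and $\alpha'$ for the current call by sweeping $N_{F,X}$ with cap $b$.
> 3. *Advance.* If $\alpha'$ is small, replace $Z$ by $N_{F,X}(\alpha')$. Add each new vertex to one window that contains its parent in the sweep.
> 4. *Setback.* If $\alpha$ is large, sweep from every active window $W'$, and deactivate it if $|N_{F\cup Z,W'}(\alpha)|<\beta$.
>
> If no active window remains, compute the missing labels of the phase from memory.

## 4 Theoretical Results

We first relate the regions of [1] to the keyed graph. All proofs are in the appendix.

**Lemma 1.** *For every $\epsilon\ge0$, the region $\overline R_\epsilon(S_0)$ is the set of states reachable from $S_0$ by transitions of margin at least $\epsilon$.*

Since the noise is i.i.d., we may draw the $M$ noise values of every state in advance. This fixes the keyed graph independently of the agent's random choices. Let $\mathcal E$ be the event that $|\hat r(s)-r(s)|\le\eta/4$ for all $s\in\mathcal S$.

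**Lemma 2.** *The event $\mathcal E$ has probability at least $1-\delta$. On $\mathcal E$, every arc leads to a safe state, and for each $\epsilon\in[\eta,1]$ there is a threshold $\theta$ with $\overline R_\epsilon(S_0)\subseteq V_\theta\subseteq\overline R_{\epsilon-\eta}(S_0)$.*

The next two theorems bound the travel in keyed graphs, which may be infinite.

**Theorem 1.** *There is an absolute constant $\Lambda$ such that* Select$(X,R,b)$ *terminates almost surely, is always correct, and takes at most $\Lambda(|X|+16b)$ steps in expectation. Consequently, on every keyed tree, Algorithm 1 visits each finite $V_\theta$ within $O(|V_\theta|)$ expected steps.*

This bound does not depend on the degrees or on the number of distinct keys. The algorithm only compares keys.

**Theorem 2.** *On every keyed graph with keys in $\{1,\dots,K\}$, Algorithm 1 visits each finite $V_\theta$ within $O(\ell^5\log^2(2\ell)\,|V_\theta|)$ expected steps, where $\ell\ge1$ is minimal with $K<2^{2^\ell}$.*

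Together, these statements give our main result for safe exploration.

**Theorem 3.** *Under the assumptions of Section 2, let $\varphi=1$ if the transition graph is a tree and $\varphi=(\ln\ln(16/\eta))^6$ otherwise. With probability at least $1-\delta$ over the noise, SafestFirst visits only safe states and satisfies*
$$\mathbb E[T_\epsilon]\le C\,\varphi\,|\overline R_{\epsilon-\eta}(S_0)|\qquad\text{for all }\epsilon\in[\eta,1].$$
*Here $C$ is an absolute constant, and the expectation is over the random choices of the algorithm. Up to step $T_\epsilon$, it takes at most $M(T_\epsilon+1)$ measurements.*

The travel bound does not involve the size of the state space or of the full safe region $\overline R_0(S_0)$. The shift by $\eta$ comes from estimating and rounding the margins. On a tree with exact measurements, we can use the keys $-m(s,s')$ directly, with seed transitions ranked first. This gives $\mathbb E[T_\epsilon]\le C|\overline R_\epsilon(S_0)|$ for every $\epsilon\ge0$.

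## 5 Applications

**Reaching a goal.** Suppose that the safest route from $S_0$ to a goal has smallest margin $\epsilon^*\in[\eta,1]$. By Lemma 1 and Theorem 3, with probability at least $1-\delta$ over the noise, the agent reaches the goal safely within $O(\varphi|\overline R_{\epsilon^*-\eta}(S_0)|)$ expected steps. It needs to know neither $\epsilon^*$ nor the location of the goal.

**Explorable heap selection.** In the model of [7, 8], the agent walks in an infinite binary heap and sees a key only at its node. Inspecting both children of each visited node increases the travel by a constant factor. Applying Select at the root with $b=n-1$ gives the following.

**Corollary 1.** *With unrestricted memory, the $n$-th smallest key of any fixed binary heap can be found in $O(n)$ expected steps.*

This is optimal, since that key may lie at depth $n-1$. In particular, the space restriction in the lower bound of [8] cannot be removed.

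**Treasure hunt.** Using depths as keys in Theorem 1 removes the logarithm from the bound of [12] on trees, at the price of randomization.

**Corollary 2.** *In an unknown tree with finite degrees and unit edges, a treasure at unknown distance $D$ can be found in $O(e(D))$ expected steps.*

## 6 Conclusion

A single safe walk can cover every safely reachable region, up to the measurement resolution, in linear time on trees and in almost linear time on all reversible MDPs that satisfy our assumptions. Whether a constant factor is possible on graphs with cycles remains open. Our constants are far too large for practical use, and we made no attempt to optimize them. We also estimate each state separately. Sharing measurements through a Gaussian process would make the keys depend on the agent's random choices, which our analysis does not cover.

## References

[1] M. Turchetta, F. Berkenkamp, A. Krause. Safe exploration in finite Markov decision processes with Gaussian processes. *NIPS*, 2016.

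[2] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

[3] M. Turchetta, F. Berkenkamp, A. Krause. Safe exploration for interactive machine learning. *NeurIPS*, 2019.

[4] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, M. N. Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.

[5] J. Baligács, C. Coester, M. Zbysiński. Constant-competitive online graph exploration. arXiv:2612.00170, 2026.

[6] B. Kalyanasundaram, K. R. Pruhs. Constructing competitive tours from local information. *Theoretical Computer Science*, 1994.

[7] R. M. Karp, M. Saks, A. Wigderson. On a search problem related to branch-and-bound procedures. *FOCS*, 1986.

[8] S. Borst, D. Dadush, S. Huiberts, D. Kashaev. A nearly optimal randomized algorithm for explorable heap selection. *IPCO*, 2023.

[9] G. N. Frederickson. An optimal algorithm for selection in a min-heap. *Information and Computation*, 1993.

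[10] B. Awerbuch, M. Betke, R. L. Rivest, M. Singh. Piecemeal graph exploration by a mobile robot. *Information and Computation*, 1999.

[11] C. A. Duncan, S. G. Kobourov, V. S. A. Kumar. Optimal constrained graph exploration. *ACM Transactions on Algorithms*, 2006.

[12] S. Bouchard, Y. Dieudonné, A. Labourel, A. Pelc. Almost-optimal deterministic treasure hunt in arbitrary graphs. arXiv:2010.14916, 2020.

[13] T. M. Chan. Geometric applications of a randomized optimization technique. *Discrete & Computational Geometry*, 1999.

[14] P. van Emde Boas. Preserving order in a forest in less than logarithmic time. *FOCS*, 1975.

## A Preliminary lemmas

**Lemma 3.** *A sweep from $X$ with cap $c$ takes at most $2|X|+2c$ steps and returns to its start. The vertices it finds, together with $X$, form a connected set.*

*Proof.* Each arc of the spanning tree of $X$ is walked twice. So is the arc by which each new vertex is found. These arcs span the union. ∎

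Consecutive windows are adjacent. Hence sweeping some or all of $p$ windows in order, each with cap $c$, takes $O(\sum_w|W_w|+pc)$ steps,  where the sum is over all windows.

*Proof of Lemma 1.* Let $Q$ be the set of states reachable from $S_0$ by transitions of margin at least $\epsilon$. If $s\in S$ and $m(s,s')\ge\epsilon$, then $s'\in R_\epsilon(S)$, where the return condition holds by reversibility. Thus $Q\subseteq\overline R_\epsilon(S_0)$.

Conversely, let $s'\in Q$ and $r(s')-\epsilon-Ld(s',s)\ge h$. Take a shortest path $s'=v_0,\dots,v_p=s$. For each $i<p$, Lipschitz continuity gives
$$m(v_i,v_{i+1})\ge r(s')-Ld(s',v_i)-Ld(v_i,v_{i+1})-h\ge r(s')-Ld(s',s)-h\ge\epsilon .$$
So $s\in Q$. It follows that $R_\epsilon(S)\subseteq Q$ whenever $S\subseteq Q$, which proves the other inclusion. ∎

## B Safety

*Proof of Lemma 2.* For each state, the sub-Gaussian tail bound gives
$$\Pr\big(|\hat r(s)-r(s)|>\eta/4\big)\le2e^{-M\eta^2/(32\sigma^2)}\le\delta/|\mathcal S|.$$
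A union bound proves the first claim.

On $\mathcal E$ we have $m-\eta/2\le\hat m\le m$. An arc $(s,s')$ either ends in $S_0$ or has $m(s,s')\ge0$. In the latter case, $r(s')\ge r(s)-Ld(s,s')\ge h$.

Let $i=\lfloor2\epsilon/\eta\rfloor-1$, so that $1\le i\le K-2$, and put $\theta=K-i$. A transition that is not within $S_0$ is an arc of key at most $\theta$ exactly when $\hat m\ge i\eta/2$. This holds if $m\ge\epsilon$, and it implies $m\ge i\eta/2>\epsilon-\eta$. Moreover, $S_0\subseteq V_\theta$. Lemma 1 now gives both inclusions. ∎

## C Travel on trees

Lemmas 4–6 concern one call of Select and assume that its recursive calls return correct values. The induction in the proof of Theorem 1 justifies this assumption. We call an epoch *short* if $x<17g$ and *long* otherwise. In a long epoch, $x\le|Y|\le2x$, so the windows in step 3 exist, and they satisfy
$$|W_w|+16\le4x/g+17\le5x/g.\tag{2}$$

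**Lemma 4.** *The following statements hold before each epoch.*

1. *The sets $C_1,\dots,C_k,X$ are connected, and consecutive ones intersect. They consist of marked vertices and vertices of the input set. Moreover, $\kappa_1\ge\dots\ge\kappa_k$.*
2. *Every ancestor in $\mathcal F$ of a marked vertex is marked. For $0\le i\le k$, every frontier vertex of key at most $\kappa_i$ has its parent in $C_{i+1}\cup\dots\cup C_k\cup X$.*
3. *The sets $P,D_1,\dots,D_k$ are pairwise disjoint and marked. All keys in $D_i$ are at most $\kappa_i$, and $|C_i|\le8|D_i|$.*
4. *Every vertex of $\mathcal F$ whose key does not exceed some key in $P$ is marked.*

*Furthermore, every* Absorb *is applicable, and the returned value is correct.*

*Proof.* The statements hold initially. We check that an epoch preserves them.

*Applicability.* An unmarked vertex of key at most $\theta$ lies in the subtree of a frontier vertex of key at most $\theta$. In a short epoch, $\theta\le\kappa_k$. By (2) of this lemma and the choice of $\theta$, the only possible such vertex is the one visited in step 1.

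In a long epoch, the absorbed threshold is at most $\kappa_j$. In step 5 this holds because $\theta$ is light and $\kappa_j$ is heavy. By statement 2, all unmarked vertices of key at most $\kappa_j$ lie in $\bigcup_w\mathcal F_w$. The sweeps that certify a threshold as light have therefore visited all of $U$.

*Absorb.* The popped triples form the top part of the stack, so their regions and $X$ have a connected union. Apply statement 2 to the highest remaining triple, or to $i=0$ if none remains. It shows that the frontier vertices in $U$ have their parents in this union. Every other vertex of $U$ has its parent in $U$. Hence the new live set is connected, and statement 1 is preserved.

New frontier vertices have their parents in $U$, which preserves statement 2. Statement 3 is preserved because $U$ was unmarked. Every newly credited vertex has key at most $\theta$, and all vertices with such keys are now marked. This preserves statement 4.

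*Push.* The threshold $\tau$ is a minimum of heavy thresholds, so it is heavy, and $\tau\le\kappa_j$. A window discarded in stage $i$ had $t_w\ge\theta\ge\tau$. It therefore has at most $\lceil\beta_i\rceil<\lceil x/4\rceil$ keys up to $\tau$. Consequently, $D$ contains every vertex of key at most $\tau$ in the discarded windows, and exactly $\lceil x/4\rceil$ vertices of $\mathcal F_{w^*}$.

By Lemma 3, the new region $C=Y\cup(D\setminus\mathcal F_{w^*})$ and the new live set are connected. They intersect in $W_{w^*}$, and $C\supseteq Y$ intersects $C_j$ if $j\ge1$. This gives statement 1.

Sweeps find parents before their children, so the marked set remains closed under ancestors. Every remaining frontier vertex of key at most $\tau$ lies in $\mathcal F_{w^*}$, so its parent is in the new live set. This gives statement 2 for the new triple. For $i\le j$, statement 2 persists because $C$ and the new live set cover $Y\cup D$.

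Finally, $D$ was unmarked, and
$$|C|\le2x+|D|-\lceil x/4\rceil\le|D|+7\lceil x/4\rceil\le8|D|.$$
This gives statement 3. Statement 4 persists because $P$ is unchanged.

*Output.* If the call ends with $|P|\ge b$, statement 4 shows that the $b$ smallest vertices are marked. If it ends with $\theta=\infty$, all of $\mathcal F$ is marked. Marked vertices have been visited, so the output is correct in both cases. ∎

Define the integer potential
$$\Psi=|X|+16(b-|P|)$$
while the call is running, and $\Psi=0$ once it has ended. While the call is running, $\Psi\ge|X|$. We write $\Delta$ for the decrease of $\Psi$ in an epoch.

**Lemma 5.** *The potential has the following properties.*

1. *An* Absorb *that ends the call has $\Delta\ge x$. Any other* Absorb *has $\Delta\ge15|U|+\sum_{\mathrm{popped}}|C_i|$.*
2. *An* Absorb *in step 4 has $\Delta\ge x$, and a push has $\Delta\ge x/2$.*
3. *Every epoch has $\Delta\ge1$ and marks at most $g\Delta$ vertices.*

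*In particular, a call with initial potential $\Psi_0$ ends within distance $g\Psi_0$ of its input set.*

*Proof.* If the call ends, then $\Delta=\Psi\ge x$. For any other Absorb, Lemma 4(3) gives
$$\Delta\ge16\Big(|U|+\sum_{\mathrm{popped}}|D_i|\Big)-|U|-\sum_{\mathrm{popped}}|C_i|\ge15|U|+\sum_{\mathrm{popped}}|C_i| .$$

In step 4, the call ends if $j=0$. If $j\ge1$, the triples $j,\dots,k$ are popped, and their regions have total size more than $x$ by the minimality of $j$. After a push, inequality (2) bounds the live set by $5x/g+x/4\le x/2$.

A short epoch marks one vertex, pops a triple, or ends the call. An Absorb in step 5 marks at least one vertex. Thus $\Delta\ge1$ in all cases.

An Absorb that does not end the call marks at most $\Delta$ vertices, and so does every short epoch. Any other epoch has $\Delta\ge x/2$ and marks at most $g\lceil x/4\rceil\le gx/2$ vertices. Summing over epochs, at most $g\Psi_0$ vertices are marked. The agent ends in the input set or at a marked vertex, whose ancestors in $\mathcal F$ are marked. ∎

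By (2), a recursive call in stage $i$ has initial potential at most
$$5x/g+16\beta_i<x.\tag{3}$$
The next lemma is the central step. It shows that the decrease of the potential repays the terms $16\beta_i$ with a surplus.

**Lemma 6.** *Consider an epoch that reaches step 5, and let $n_i$ be its number of recursive calls in stage $i$. Conditionally on the state at the start of the epoch, $\mathbb E[n_i]\le2$ for all $i$, and*
$$\mathbb E\Big[\Delta-16\sum_{i=1}^{100}n_i\beta_i\Big]\ge u_{100}\ge\frac{2000\,x}{g}.$$

*Proof.* Regard the push as stage $0$. We show by induction on $i$ that, conditionally on any history up to the start of stage $i$,
$$\mathbb E\Big[\Delta-16\sum_{i'=1}^{i}n_{i'}\beta_{i'}\Big]\ge u_i .\tag{4}$$
For $i=0$, this is Lemma 5(2).

Let $i\ge1$ and $a=|A|=2^i$. Rank the windows in $A$ by increasing $t_w$, breaking ties at $\infty$ arbitrarily. A draw finishes the stage if its threshold is light, or if at most $a/2$ windows have a strictly smaller threshold. Both properties are inherited by smaller ranks. The ranks that finish the stage therefore form an interval $\{1,\dots,J\}$ with $a/2+1\le J\le a$. Hence the expected number of draws is $a/J\le2$, and the rank $\rho$ of the final draw is uniform on $\{1,\dots,J\}$.

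Suppose that the final threshold $\theta$ is light. Then it is finite, and each of the first $\rho$ windows has at least $\beta_i$ keys up to $\theta$. The forests $\mathcal F_w$ are disjoint, so $|U|\ge\rho\beta_i$. Since $x\ge120\beta_i$, Lemma 5(1) gives
$$\Delta\ge\min\{15\rho\beta_i,x\}\ge15\beta_i\min\{\rho,8\}.$$
If $\theta$ is heavy, the epoch continues with stage $i-1$. By induction, the rest of the epoch contributes at least $u_{i-1}=120\beta_i\ge15\beta_i\min\{\rho,8\}$ in expectation.

The left side of (4) is thus at least
$$\frac{\beta_i}{J}\Big(15\sum_{\rho=1}^J\min\{\rho,8\}-16a\Big).\tag{5}$$
For every $J\ge2$, the sum is at least $3(J-1)\ge3a/2$. So (5) is at least $6\beta_i=u_{i-1}/20$, which settles $i\le5$. For $i\ge6$, we have $J\ge33$ and the sum equals $8J-28$. Then (5) is at least
$$\beta_i\Big(120-\frac{420}{33}-32\Big)\ge75\beta_i=\frac58u_{i-1}.$$
This proves (4).

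Finally, (1) and $(5/4)^{95}>10^9$ give
$$\frac{g\,u_{100}}{x}=\frac12\cdot10^{-5}\cdot\Big(\frac54\Big)^{95}>2000 .\qquad∎$$

*Proof of Theorem 1.* We prove the following statement by induction on $\Psi$, for all calls simultaneously. From any state between epochs that satisfies Lemma 4, the call ends almost surely with the correct output, and its expected remaining travel is at most $\Lambda\Psi$.

By (3), the recursive calls in the next epoch have potential less than $x\le\Psi$, so the induction hypothesis applies to them. Lemmas 4–6 therefore hold for this epoch. By Lemma 5(3), the hypothesis also applies to the state after the epoch. It remains to bound the expected travel of the epoch by $\Lambda\,\mathbb E[\Delta]$.

A short epoch takes $O(g)$ steps and has $\Delta\ge1$. An epoch that ends in step 4 takes $O(gx)$ steps and has $\Delta\ge x$. Both satisfy the bound if $\Lambda$ is a sufficiently large multiple of $g$.

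Now suppose that the epoch reaches step 5. Outside the recursive call, each draw requires a walk of at most $2x$ steps to the window, a walk back, and sweeps of all windows. The walk back takes at most $gx$ steps by Lemma 5 and (3), and the sweeps take $O(gx)$ steps. The expected number of draws is at most $200$. Including steps 4 and 6, the expected travel outside recursive calls is therefore at most $c_0gx$, where $c_0$ does not depend on $\Lambda$.

By the induction hypothesis, (3) and Lemma 6, the expected travel of the epoch is at most
$$c_0gx+\Lambda\Big(\frac{1000x}{g}+16\,\mathbb E\sum_in_i\beta_i\Big)\le c_0gx+\Lambda\,\mathbb E[\Delta]-\frac{1000\,\Lambda x}{g}.$$
This is at most $\Lambda\,\mathbb E[\Delta]$ once $\Lambda\ge c_0g^2$, which completes the induction. The initial potential is $|X|+16b$.

In Algorithm 1, iteration $b$ takes $O(b)$ expected steps, including the walk back. If $|V_\theta|=n$, then $V_\theta$ has been visited by the end of the first iteration with $b\ge n$. The budgets up to that iteration sum to less than $4n$. ∎

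## D Travel on general graphs

Within a call of Search, we abbreviate $N_{F,X}$ by $N$.

**Lemma 7.** Search *labels all thresholds correctly, and its recursive calls satisfy their requirements. Its two phases together contain at most $q$ advances and at most two rounds that are neither advances nor setbacks.*

*Proof.* We use induction on $j$. For $j=0$, there is at most one threshold, and a sweep with cap $b$ labels it. In the other base case, the greedy procedure exhausts $N(\theta)$ before it uses a key above $\theta$. So $\theta$ is large exactly when $b$ vertices are added using only keys up to $\theta$.

Consider a phase. We always have $|Z|<b$. The walk around $X\cup Z$ thus has fewer than $(4q+2)b$ entries, and the initial windows exist. The windows remain connected and cover $X\cup Z$. Each has size at most $2b\le2q\beta$. Since also $|\Theta'|<2^{2^{j-1}}$, the recursive calls are valid.

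Every unlabelled threshold $\theta$ exceeds the one that defines $Z$, if there is one. Therefore
$$N(\theta)=Z\cup\bigcup_WN_{F\cup Z,W}(\theta),\tag{6}$$
where the union is over all windows. For "$\subseteq$", cut a path at its last vertex in $X\cup Z$. For "$\supseteq$", use $Z\subseteq N(\theta)$ and concatenate paths.

In an advance, the chosen window contributes at least $\beta$ vertices outside $Z$ to $N(\alpha')$. Hence $Z$ grows by at least $\beta$. As $Z$ never shrinks, there are at most $b/\beta\le q$ advances over both phases.

In a round of neither kind, $\alpha$ is small or absent, and $\alpha'$ is large or absent. No element of $\Theta'$ lies between them, so the round labels all of $\Theta'$ and ends the phase. A setback deactivates at least the chosen window. The number of rounds is therefore bounded.

It remains to justify the computation from memory. Suppose that $W'$ is deactivated at threshold $\alpha$, and let $Q=W'\cup N_{F\cup Z,W'}(\alpha)$ at that moment. All of $Q$ has been visited. Every arc from $Q$ with key at most $\alpha$ ends in $Q\cup F\cup Z$, and this remains true when $Z$ grows.

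All thresholds that remain unlabelled are below $\alpha$. Thus every vertex later added to $W'$ lies in $Q$, and $N_{F\cup Z,W'}(\theta)\subseteq Q$ for each unlabelled $\theta$ during the rest of the phase. Once all windows are inactive, (6) shows that all of $N(\theta)$ has been visited. The outgoing arcs of $X\cup N(\theta)$ are then known, so $N(\theta)$ can be computed without moving. ∎

**Lemma 8.** *The expected number of rounds in a call of* Search *is at most $q(1+c_1/\ell)$, for an absolute constant $c_1$.*

*Proof.* Consider a round with $a$ active windows. Each active window $W$ determines the threshold $\alpha_W$ that would be obtained by drawing it. Suppose that $y$ of these windows would cause a setback, and put $p=y/a$.

Drawing such a window $W$ deactivates every active window $W'$ with $\alpha_{W'}\ge\alpha_W$. Conditionally on a setback, at least $y/2$ windows are therefore deactivated in expectation. Unconditionally, the expected number is at least $p^2a/2$.

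Let $H_a=1+\frac12+\dots+\frac1a$, with $H_0=0$. Deactivating $v$ windows decreases $H_a$ by at least $v/a$. So the round decreases it by at least $p^2/2$ in expectation. Summing over both phases gives
$$\mathbb E\sum_{\text{rounds}}p^2\le4H_{4q+2}.$$

Let $\nu$ be the number of rounds. The expected number of setbacks is $\mathbb E\sum p$, and $p\le\frac1{2\ell}+\frac{\ell p^2}{2}$. By Lemma 7,
$$\mathbb E[\nu]\le q+2+\frac{\mathbb E[\nu]}{2\ell}+2\ell H_{4q+2}.$$
Our choice of $q$ gives $H_{4q+2}=O(\log(2\ell))$, and hence $2+2\ell H_{4q+2}=O(q/\ell)$. Rearranging proves the lemma. ∎

*Proof of Theorem 2.* Let $\lambda_j$ be the supremum, over valid calls of level $j$, of the expected travel divided by $b$. Lemma 3 gives $\lambda_0=O(q)$. In the base case $b<q\ell$, each of the at most $b$ additions and the final return take $O(qb)$ steps. The ratio is then $O(q^2\ell)$.

Otherwise, $\beta\le(b/q)(1+1/\ell)$. There are $O(q)$ windows, with total size $O(qb)$. Apart from its recursive call, each round therefore takes $O(qb)$ steps. The same bound covers the initialization of each phase and the final return. Conditionally on the past, each recursive call takes at most $\lambda_{j-1}\beta$ steps in expectation. By Lemma 8, there is an absolute constant $c_2$ with
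$$\lambda_j\le\max\Big\{c_2q^2\ell,\ \Big(1+\frac{c_2}{\ell}\Big)\lambda_{j-1}+c_2q^2\Big\}.$$
Since $(1+c_2/\ell)^\ell\le e^{c_2}$, we obtain $\lambda_\ell=O(q^2\ell)=O(\ell^5\log^2(2\ell))$.

If $|V_\theta|=n$, then $\theta$ is small in every iteration of Algorithm 1 with $b\ge n$, and the depth-first search of that iteration visits $V_\theta$. Iteration $b$ takes at most $(\lambda_\ell+2)b$ expected steps, and the relevant budgets sum to less than $4n$. ∎

## E Main result

*Proof of Theorem 3.* Fix noise values for which $\mathcal E$ holds. By Lemma 2, this event has probability at least $1-\delta$. Reversibility ensures that every step in the keyed graph is a transition of the MDP. Every visited state is $s_0$ or the head of an arc, and is therefore safe.

For $\epsilon\in[\eta,1]$, take $\theta$ from Lemma 2. Then $T_\epsilon$ is at most the time needed to visit $V_\theta$, and $|V_\theta|\le|\overline R_{\epsilon-\eta}(S_0)|$. The keyed graph is fixed, so Theorem 1 applies on trees and Theorem 2 applies in general. In the latter case, $K=\lfloor2/\eta\rfloor+1$ gives $\ell^5\log^2(2\ell)=O((\ln\ln(16/\eta))^6)$.

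Finally, at most $T_\epsilon+1$ states are visited up to step $T_\epsilon$, and each is measured $M$ times. ∎
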